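# Minimum Age TDMA Scheduling with Short Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Min-Age problem, several senders share a TDMA channel, each must deliver its buffered updates in order, and the total age of information is to be minimized. A receiver's age drops to zero when its last update arrives. The problem is easy when every sender holds one message and NP-hard when queues may be arbitrarily long. We ask at which queue length the hardness begins, and we give a two-part answer. First, if every sender holds at most two messages, an optimal schedule can be found in polynomial time by rounding a linear program. Second, if every sender holds at most three messages, the problem is strongly NP-hard.

## I. Introduction

Sensors, caches and vehicles act on the last update they have received. When such systems share a channel, the transmission order determines how stale their information becomes. He, Yuan and Ephremides [1] modeled the clearing of a batch of buffered updates as a combinatorial optimization problem. Following Kuo [2], we call its TDMA version the Min-Age problem.

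He *et al.* found conditions under which it is optimal to sort the senders by queue length. Kuo recast the problem as the scheduling of chains of unit jobs. He gave a randomized 2.733-approximation algorithm and an exact algorithm that is polynomial for a constant number of senders, and he proved NP-hardness [2]. The journal version lowers the ratio to 2.619 [3].

These results leave a natural regime unexplained: many senders, each with a small buffer. Kuo's reduction represents every 3-Partition number by a queue of about that length, so it needs unbounded queues. At the other extreme, one message per sender is easy [2]. To our knowledge, the complexity was unknown for every fixed queue bound above one.

General scheduling results do not settle the question. Chains of unit jobs are easy for total weighted completion time [4], [5], but NP-hard for the number of late jobs [6] and for total tardiness [7]. The Min-Age objective is weighted completion time plus one fixed quadratic, charged only to the last job of each chain.

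Our results are as follows.

**Theorem 1:** With at most two messages per sender, the Min-Age problem is solvable exactly in polynomial time. The number of senders and the generation times are arbitrary.

**Theorem 2:** With at most three messages per sender, the Min-Age problem is strongly NP-hard.

The main step toward Theorem 1 is a lower bound on the interaction between two senders. It is tight only for suitably ordered pairs, but it can be minimized by linear programming. We prove that, with the right tie-breaking, all pairs in the fractional optimum are suitably ordered. This makes its support noncrossing, and rounding then loses nothing.

Three ingredients are borrowed. Our labels come from the classical rule for chains [4], [5], applied after replacing a concave cost by a linear upper bound. The rounding step is systematic sampling [8]. As in [2], the hardness proof tunes weights until only a sum of terms $Z(Z+1)$ remains.

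## II. Problem Definition

We use the model of [1], [2].

**Inputs:** There are $n$ sender-receiver pairs, and the current time is $T_0$. Sender $i$ holds $d_i\ge1$ messages. Their generation times are integers $g_i^1<\dots<g_i^{d_i}\le T_0$. The last message already delivered to receiver $i$ was generated at an integer time $g_i^0$ with $0\le g_i^0<g_i^1$. Let $T=\sum_i d_i$.

**Output and constraints:** A schedule assigns the $T$ messages bijectively to the delivery times $T_0+1,\dots,T_0+T$. Each sender's messages must be delivered in order of generation.

**Age:** Until its last message arrives, the age of a receiver is the current time minus the generation time of its most recently delivered message. From then on, its age is zero.

**Objective function:** Minimize $Age(S)$, the sum of all ages at the times $T_0,\dots,T_0+T$.

**Example 1.** Let $T_0=19$, $(g_1^0,g_1^1,g_1^2)=(1,11,19)$ and $(g_2^0,g_2^1,g_2^2)=(0,8,19)$. Serving the senders in the order $1,2,2,1$ gives total age $48+52=100$. The order $2,2,1,1$ gives $68+31=99$, which is optimal.

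## III. The Corresponding Job Scheduling Problem

We recall Kuo's transformation in a convenient normalization. Sender $i$ becomes a chain of $d_i$ unit jobs. The last job is a **leaf**, and the others are **internal**. The $j$th job has weight $g_i^j-g_i^{j-1}$ if $j<d_i$, and the leaf has weight $T_0-g_i^{d_i-1}$. Let $C_J\in\{1,\dots,T\}$ be the completion time of job $J$. For every integer $x$, write $\binom x2=x(x-1)/2$. Define

$$
cost(S)=\sum_J w_JC_J-\sum_{J\text{ internal}}\binom{C_J}{2}.
$$

**Lemma 1** (Kuo [2]). *We have $Age(S)=cost(S)+\binom{T+1}{3}$. Every set of chains with positive integer weights arises from a Min-Age instance in which $T_0$ is the largest total weight of a chain.*

*Proof.* Before a chain is finished, its receiver's age at time $T_0+t$ is $t$ plus the weight of its unfinished jobs. Hence $Age(S)=\sum_J w_JC_J+\sum_{J\text{ leaf}}\binom{C_J}2$. The first claim follows from $\sum_J\binom{C_J}2=\binom{T+1}3$. For the second, let $g_i^0$ be $T_0$ minus the weight of chain $i$, add the internal weights one by one, and set $g_i^{d_i}=T_0$. ∎

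From now on we minimize $cost$. Adding one constant to all weights does not change the optimal schedules.

## IV. An Exact Algorithm for Two Messages per Sender

### A. Preprocessing

Suppose that $h$ chains have a single job. Add $h$ to the weight of every internal job. Then put a new job of weight $\Omega$ in front of each single job, where $\Omega>(2n)^2(w_{\max}+2n)$ and $w_{\max}$ is the largest other weight. Every optimal schedule starts with the new jobs. They delay the old jobs by $h$, and the added weight cancels the effect of this delay up to a constant.

We may therefore assume that each chain $j$ consists of a **head** of weight $a_j$ and a leaf of weight $b_j$. Add $2n+j/(4n^3)$ to both weights of chain $j$. The fractional parts add less than one to the cost of any schedule, so an optimal schedule of the new instance is optimal for the old one. Let $OPT$ be the new optimum.

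Put $\pi_j=a_j+b_j$ and $\theta_j=a_j-b_j$. For real $t$, define

$$
\ell_j(t)=\max\{2a_j-t,\ \pi_j\},\qquad
\eta_j(t)=\frac{\ell_j(t)-t}{2},\qquad
\gamma_j(t)=\min\Big\{b_j,\ \frac{\pi_j-t}{2}\Big\}.
$$

Chain $j$ is **split** at $t$ if $t<\theta_j$, and then $\eta_j(t)=a_j-t>b_j=\gamma_j(t)$. Otherwise it is **merged** at $t$, and then $\eta_j(t)=\gamma_j(t)=(\pi_j-t)/2$. In both cases,

$$
\eta_j(t)+\gamma_j(t)=\pi_j-t,\qquad \ell_j(t)-\pi_j=(\theta_j-t)^+ .
$$

All three functions are nonincreasing, and they are positive for $t\le 2n$. The perturbation also gives the following property.

**(G)** The $a_j$ are distinct, and $\ell_j(t)\ne\ell_k(t')$ for all $j\neq k$ and all integers $t,t'$.

### B. Labels

Let $\tau\in\{1,\dots,2n\}^n$ be a guess of the completion times of the heads. Give the head of chain $j$ the **label** $\eta_j=\eta_j(\tau_j)$, and give its leaf the label $\gamma_j=\gamma_j(\tau_j)$. Let $S_\tau$ process the jobs in nonincreasing order of label, with the leaf of each merged chain directly after its head. Define

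$$
\mu_{jk}=\sum_{y\in(\eta_j,\gamma_j)}\ \sum_{y'\in(\eta_k,\gamma_k)}\min\{y,y'\},\qquad
F(\tau)=\sum_j\Big[\binom{\tau_j}2+a_j+2b_j\Big]+\sum_{j<k}\mu_{jk},
$$

where $\mu_{jk}$ has four terms, one for each pair of jobs.

**Lemma 2.** *We have $cost(S_\tau)\le F(\tau)$ for every $\tau$, and $\min_\tau F(\tau)=OPT$.*

*Proof.* Let $S$ complete the jobs of chain $j$ at times $x_j<z_j$. Expanding shows that

$$
cost(S)+\sum_j\binom{x_j-\tau_j}{2}
=\sum_j\Big[\binom{\tau_j+1}{2}+\eta_jx_j+\gamma_jz_j+(b_j-\gamma_j)(z_j-x_j)\Big].
$$

The sum $\sum_j(\eta_jx_j+\gamma_jz_j)$ counts every label once, and it counts the label of the later job once more for every pair of jobs. It is therefore at least $\sum_j(\eta_j+2\gamma_j)+\sum_{j<k}\mu_{jk}$. Also, $(b_j-\gamma_j)(z_j-x_j)\ge b_j-\gamma_j$. Thus the right side is at least $F(\tau)$, with equality for $S=S_\tau$.

Since $\binom x2\ge0$ for integers $x$, the first claim follows. Taking $S$ optimal and $\tau_j=x_j$ gives $F(\tau)\le OPT$. ∎

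**Example 2.** In Example 1, the weights before preprocessing are $(10,8)$ and $(8,11)$, and $Age=cost+10$. For $\tau=(1,2)$, the labels are $(9,8)$ and $(8.5,8.5)$, and $F=90$. For $\tau=(3,1)$, both chains are merged, and $F=89$.

### C. A Linear Program

Define

$$
u_{jk}(t)=\big(\min\{\theta_j-t,\ b_k-b_j,\ \pi_k-\pi_j\}\big)^+ .
$$

For $j\ne k$, we say that $(j,t)$ **leads** $(k,t')$ if

$$
t\le t',\qquad \ell_j(t)>\ell_k(t'),\qquad\text{and}\qquad \big(a_j>a_k\ \text{ or }\ \pi_j>\ell_k(t')\big).
$$

**Lemma 3.** *For all $\tau$ and $j\ne k$,*

$$
\mu_{jk}\ \ge\ 2\min\{\gamma_j,\gamma_k\}-\max\{\tau_j,\tau_k\}+\min\{\pi_j,\pi_k\}+u_{jk}(\tau_j)+u_{kj}(\tau_k).
\tag{1}
$$

*Equality holds if $(j,\tau_j)$ leads $(k,\tau_k)$.*

*Proof.* By symmetry, assume $\eta_j\ge\eta_k$. This holds when $(j,\tau_j)$ leads $(k,\tau_k)$. Then

$$
\mu_{jk}=\pi_k-\tau_k+2\min\{\gamma_j,\gamma_k\}+v,\qquad v=\min\{\gamma_j,\eta_k\}-\min\{\gamma_j,\gamma_k\}.
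$$

We claim that $v=(\min\{\theta_k-\tau_k,\ b_j-b_k\})^+$. If $k$ is merged, both sides are zero. If $k$ is split, use $\gamma_k=b_k$ and $\min\{\gamma_j,\eta_k\}=\min\{b_j,\eta_k\}$. The latter holds because either $\gamma_j=b_j$ or $b_j\ge\gamma_j=\eta_j\ge\eta_k$.

The difference between the two sides of (1) is thus

$$
\big[\max\{\tau_j,\tau_k\}-\tau_k\big]+\big[(\pi_k-\pi_j)^+-u_{jk}(\tau_j)\big]+\big[v-u_{kj}(\tau_k)\big],
$$

and each bracket is nonnegative.

Now let $(j,\tau_j)$ lead $(k,\tau_k)$. The first bracket is zero. For the second, only the case $\pi_k>\pi_j$ matters. There $\ell_j(\tau_j)>\pi_k$ gives $\theta_j-\tau_j>\pi_k-\pi_j$. Moreover $\pi_j<\ell_k(\tau_k)$, so $a_j>a_k$ and hence $b_k-b_j>\pi_k-\pi_j$. The second bracket is therefore zero.

For the third, $a_j>a_k$ gives $\pi_j-\pi_k>b_j-b_k$, while $\pi_j>\ell_k(\tau_k)$ gives $\pi_j-\pi_k>\theta_k-\tau_k$. In either case $u_{kj}(\tau_k)=v$. ∎

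We now relax the choice of $\tau$. The variables $\nu_{jt}\ge0$, for $1\le t\le2n$, satisfy $\sum_t\nu_{jt}=1$ for each $j$. Let

$$
I(t)=\sum_j\sum_{t'\le t}\nu_{jt'},\qquad K(y)=\sum_{(j,t):\,\gamma_j(t)>y}\nu_{jt}.
$$

Let $f(x)=\max_{0\le i<n}\{ix-\binom{i+1}2\}$. On $[0,n]$, this is the linear interpolation of $\binom x2$ between consecutive integers. With $\Gamma=\sum_j(a_j+2b_j)+\sum_{j<k}(\min\{\pi_j,\pi_k\}-2n)$, the objective is

$$
\Psi(\nu)=\Gamma+\sum_{j,t}\nu_{jt}\Big[\binom t2+\sum_k u_{jk}(t)\Big]+\sum_{t=1}^{2n-1}f(I(t))+2\int_0^\infty f(K(y))\,dy .
$$

The function $K$ has at most $2n^2$ steps, at positions independent of $\nu$. Minimizing $\Psi$ is therefore a linear program with $O(n^2)$ variables and $O(n^3)$ constraints.

Identify $\tau$ with the integral solution having $\nu_{j\tau_j}=1$. For this solution, the two terms involving $f$ equal $\sum_{j<k}(2n-\max\{\tau_j,\tau_k\})$ and $2\sum_{j<k}\min\{\gamma_j,\gamma_k\}$. Thus $\Psi(\tau)$ is $F(\tau)$ with each $\mu_{jk}$ replaced by the right side of (1). By Lemmas 2 and 3,

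$$
\min_\nu\Psi(\nu)\le OPT. \tag{2}
$$

Among the minimizers of $\Psi$, we choose one that minimizes

$$
\Phi(\nu)=\sum_{j,t}\nu_{jt}\sum_{s=1}^t\ell_j(s).
$$

For the rest of this section, $\nu$ denotes this solution. An **atom** is a pair $p=(j,t)$ with $\nu_{jt}>0$, and $\nu_{jt}$ is its **mass**. We write $\tau_p=t$. The subscript $p$ on a weight or a function refers to chain $j$. When the argument is omitted, $\ell_p$, $\eta_p$ and $\gamma_p$ are evaluated at $\tau_p$.

A pair of atoms $(p,q)$ is an **inversion** if $\tau_p<\tau_q$ and $\ell_q(t)>\ell_p(t)$ for all $t\in[\tau_p,\tau_q]$. Directly from the definition of $\ell$, if $\tau_p<\tau_q$, then

$$
\ell_q>\ell_p\quad\text{or}\quad(a_q>a_p\text{ and }\ell_q>\pi_p)\quad\Longrightarrow\quad(p,q)\text{ is an inversion}. \tag{3}
$$

The following lemma is the core of the analysis. Its proof is in the appendix.

**Lemma 4.** *The solution $\nu$ has no inversion.*

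### D. Rounding

**Algorithm 1.**

1. Preprocess the instance.
2. Minimize $\Psi$, and minimize $\Phi$ among its minimizers.
3. List the atoms by increasing $\tau_p$, breaking ties by decreasing $\ell_p$.
4. In this order, tile $[0,n)$ with intervals of the form $[x,x')$, one per atom, whose lengths are the masses.
5. Select the atoms whose intervals contain $0,1,\dots,n-1$. Let $\tau$ be the vector they define, and output $S_\tau$.

We must show, in particular, that Step 5 selects one atom of each chain.

**Lemma 5.** *The list in Step 3 has the following properties.*

1. *Every atom leads all later atoms of other chains. In particular, $\eta_p$ is nonincreasing along the list.*
2. *If an atom of chain $k\ne j$ lies between two atoms of chain $j$, then $b_k>b_j$, and all atoms of $k$ lie between the same two consecutive atoms of $j$.*

*Proof.* Let $p$ precede $q$, and let their chains differ. If $\tau_p<\tau_q$, then $p$ leads $q$ by Lemma 4, (3) and (G). If $\tau_p=\tau_q$, then $\ell_p>\ell_q$. If also $a_q>a_p$, then $\ell_p>2a_p-\tau_p$, so $\pi_p=\ell_p>\ell_q$. This proves the first property.

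For the second, let $p,q,p'$ occur in this order, with $p,p'$ in chain $j$ and $q$ in chain $k$. If $a_k>a_j$, then $\pi_j>\ell_q>\ell_{p'}\ge\pi_j$, which is impossible. So $a_k<a_j$. Since $q$ leads $p'$, we get $\pi_k>\ell_{p'}\ge\pi_j$, and hence $b_k>b_j$. By the same argument, an atom of $j$ between two atoms of $k$ would force $a_j<a_k$. So no such atom exists. ∎

**Theorem 1.** *If every sender has at most two messages, Algorithm 1 solves the Min-Age problem optimally in polynomial time.*

*Proof.* The running time is that of two linear programs of polynomial size. To prove optimality, draw $\xi$ uniformly from $[0,1)$ and select the atoms whose intervals meet $\xi+\mathbb Z$. Each atom is selected with probability equal to its mass.

By Lemma 5, the atoms between two consecutive atoms of a chain form whole chains, so their total mass is an integer. Modulo one, the intervals of a chain therefore tile the circle exactly once. Thus exactly one atom of every chain is selected. Call the resulting vector $\tau^\xi$. Lemmas 3 and 5 give $\Psi(\tau^\xi)=F(\tau^\xi)$.

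Call a set of atoms **simple** if it is a disjoint union of whole chains and at most one block of consecutive atoms. If a simple set has mass $x$, then the number of its selected atoms is $\lfloor x\rfloor$ or $\lceil x\rceil$, and its mean is $x$. The expected value of $f$ at this number is therefore $f(x)$.

The set counted by $I(t)$ is a prefix of the list, so it is simple. We claim that the set $Z$ counted by $K(y)$ is also simple. Let $P=\{p:\eta_p>y\}$, which is a prefix. Then $Z=\{p\in P:b_p>y\}$. Call a chain *cut* if it has atoms both inside and outside $P$.

If no cut chain has leaf weight above $y$, then $Z$ consists of whole chains. Otherwise, let $p$ be the first atom that belongs to such a chain, say chain $j$. Consider the block from $p$ to the end of $P$. By Lemma 5, every other chain meeting this block has leaf weight above $b_j$ and has no atom before $p$. Hence the block lies in $Z$. The remaining atoms of $Z$ belong to chains that are not cut and do not meet the block. They form whole chains, which proves the claim.

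All other terms of $\Psi$ are linear in $\nu$. By (2),

$$
\mathbf E[F(\tau^\xi)]=\mathbf E[\Psi(\tau^\xi)]=\Psi(\nu)\le OPT .
$$

Since $F\ge OPT$ everywhere, every outcome of positive probability has $F=OPT$. The outcome for $\xi=0$ also occurs for all sufficiently small $\xi>0$, so it is one of these. By Lemma 2, the output is optimal. ∎

## V. NP-Hardness for Three Messages per Sender

We reduce from Numerical 3-Dimensional Matching, which is strongly NP-complete [9, SP16]. The input consists of three lists of $m$ integers in $[1,U]$, with total sum $mB_0$. The question is whether they can be partitioned into $m$ triples of sum $B_0$, each with one entry from every list.

The idea is to create a chain for every triple of the correct sum, together with a long run of filler jobs. An optimal schedule places each chain entirely before or entirely after the run. The weights make it best to place $m$ chains before the run, and to use every input number exactly once among them.

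### A. The Construction

Add $2U$ to the entries of the first list and $U$ to those of the second, and call the resulting numbers **levels**. Put $L=3U$ and $B=B_0+3U$. Let $X_k^*$ be the number of the $3m$ entries with level at least $k$.

A **candidate** is a choice of one entry from each list, with levels $s_1>s_2>s_3$ summing to $B$. Let $N$ be the number of candidates. We may assume $N\ge m$, since otherwise the answer is no.

For a set of candidates, let $X_k$ count the occurrences of levels at least $k$ in its members. The lists have disjoint ranges, and equal entries are interchangeable. Hence the answer is yes if and only if some $m$ candidates satisfy $X_k=X_k^*$ for all $k$.

Let $Q=10LN^2+4B$. Let $\rho_k$ be $3$, $2$ or $1$ according as $k$ lies in $[1,U]$, $(U,2U]$ or $(2U,3U]$. For $1\le k\le L$, put

$$
P_k=Q(L+1-k)+\rho_k,\qquad Y_k=P_k-X_k^*.
$$

Put $Y_{L+1}=0$ and $Y=Y_1$. Since $Q\ge m$, the sequence $Y_1,\dots,Y_{L+1}$ is nonincreasing. For a candidate $c$, let

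$$
\Lambda_c=\sum_{i=1}^3\sum_{k\le s_i}(L+1-k),\qquad
\Pi_c=\sum_{i=1}^3\sum_{k\le s_i}P_k=Q\Lambda_c+s_1+2s_2+3s_3+4U .
$$

Next, define

$$
\omega_g=B(Y+3g-3)-4U+Q(\lambda-2Y-6g+3),
$$

where the integer $\lambda$ is chosen so that $1\le\omega_m\le Q$. Since $\omega_g-\omega_{g+1}=6Q-3B>Q+1$, we have

$$
\omega_g\ge1\ \text{ for }g\le m,\qquad \omega_g\le-1\ \text{ for }g>m. \tag{4}
$$

Finally, let $\Delta$ be a positive multiple of six, to be fixed later. The instance contains the following chains.

- For each candidate $c$, there is a chain of three jobs with levels $s_1,s_2,s_3$, in this order.
- For each $k$, there are $Y_k-Y_{k+1}$ single **background** jobs of level $k$.
- There are $M=Q\Delta$ single **filler** jobs of weight zero.

A job of level $s$ has weight $\Delta\big((Q-B)/3+s\big)$. The leaf of candidate $c$ has the additional weight $\delta_c=\Lambda_c+\lambda-1$. We call the $R=Y+3N$ non-filler jobs **real**.

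### B. Analysis of the Reduction

**Lemma 6.** *Some optimal schedule processes all fillers consecutively.*

*Proof.* Fix the order of the real jobs. The one of **rank** $r$ in this order completes at time $r+y_r$, where $0\le y_1\le\dots\le y_R\le M$. Fillers are leaves of weight zero, so they contribute nothing to $cost$. Thus $cost$ is a concave function of $y$ on this simplex. It attains its minimum at a vertex, where every $y_r$ is $0$ or $M$. ∎

We consider only such schedules. A real job is **early** if it precedes the fillers and **late** otherwise. Fix the order of the real jobs and the set of late jobs. Then

$$
cost=c_2\Delta^2+c_1\Delta+c_0,
$$

where $c_0,c_1,c_2\in\frac16\mathbb Z$ do not depend on $\Delta$.

**Lemma 7.** *We have $c_2\ge0$. Equality holds exactly when all background jobs are early and each candidate chain is entirely early or entirely late.*

*Proof.* A late job of level $s$ contributes $Q\big((Q-B)/3+s\big)$ to $c_2$, and a further $-Q^2/2$ if it is internal. Early jobs contribute nothing. A late background job therefore contributes a positive amount.

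The late jobs of a candidate form a suffix of its chain. A suffix of length one contributes a positive amount. A suffix of length two contributes $Q\big((Q-4B)/6+s_2+s_3\big)>0$. The whole chain contributes $Q(Q-B+B)-Q^2=0$. ∎

**Lemma 8.** *There is a number $c_1^*$, computable in time polynomial in $m$ and $U$, with the following property. The minimum of $c_1$ over schedules with $c_2=0$ equals $c_1^*$ for a yes-instance, and it is at least $c_1^*+1$ for a no-instance.*

*Proof.* Let $\sigma_r$ be the level of the job of rank $r$. When $c_2=0$, collecting the terms linear in $\Delta$ gives

$$
c_1=\frac{(Q-B)R(R+1)}6+\sum_r r\sigma_r+Q\sum_{c\text{ late}}(\Lambda_c+\lambda)-Q\sum_{r\text{ late, internal}}r. \tag{5}
$$

Fix a set of $e$ early candidates, with counts $X_k$. We minimize (5) over the order of the jobs.

For the early jobs, nonincreasing order of level is feasible and optimal. Their contribution to $\sum_r r\sigma_r$ is then $\sum_k\binom{X_k+Y_k+1}2$.

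Among the late jobs, the $i$th leaf has position at least $3i$. The sum of the late internal ranks is therefore largest exactly when the late chains run one after another without interruption. Any other order increases the last term of (5) by at least $Q$, while it changes $\sum_r r\sigma_r$ by at most $9LN^2<Q$. So the late chains occupy the ranks $Y+3g-2$, $Y+3g-1$ and $Y+3g$, for $g=e+1,\dots,N$. Candidate $c$ in position $g$ contributes

$$
B(Y+3g-3)+s_1+2s_2+3s_3+Q(\Lambda_c+\lambda-2Y-6g+3)=\Pi_c+\omega_g .
$$

Now $\sum_{c\text{ late}}\Pi_c=\sum_c\Pi_c-\sum_kP_kX_k$. With $Z_k=X_k-X_k^*$, we have

$$
\binom{X_k+Y_k+1}{2}-P_kX_k=\binom{Z_k+1}{2}+\binom{P_k+1}{2}-P_kX_k^* .
$$

The minimum of $c_1$ for the chosen early set is therefore

$$
A+\sum_{k=1}^L\binom{Z_k+1}{2}+\sum_{g=e+1}^N\omega_g, \tag{6}
$$

where

$$
A=\frac{(Q-B)R(R+1)}6+\sum_c\Pi_c+\sum_k\Big[\binom{P_k+1}2-P_kX_k^*\Big]
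$$

does not depend on that set.

Put $c_1^*=A+\sum_{g=m+1}^N\omega_g$. By (4), the value (6) exceeds $c_1^*$ by a nonnegative integer. This integer is zero exactly when $e=m$ and every $Z_k$ lies in $\{0,-1\}$. Since $\sum_kZ_k=B(e-m)$, this happens exactly when $e=m$ and every $Z_k$ is zero. Such an early set exists precisely for yes-instances. ∎

**Theorem 2.** *The Min-Age problem is strongly NP-hard even if every sender has at most three messages.*

*Proof.* The quantities $Q$, $R$ and $|\lambda|$ are polynomially bounded in $m$ and $U$. We can therefore compute a polynomially bounded integer $H\ge1$, independent of $\Delta$, that bounds $|c_1^*|$, every $|\delta_c|$, and the values $|c_0|$ and $|c_1|$ of every schedule with consecutive fillers. Set $\Delta=24H$ and $\Theta=\Delta(c_1^*+\frac12)$.

If $c_2>0$, then $cost\ge\Delta^2/6-H\Delta-H>\Theta$. If $c_2=0$ and $c_1\ge c_1^*+1$, then $cost\ge\Delta(c_1^*+1)-H>\Theta$. If $c_2=0$ and $c_1=c_1^*$, then $cost\le\Delta c_1^*+H<\Theta$. By Lemmas 6–8, the optimum is at most $\Theta$ exactly for yes-instances.

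All weights are nonnegative integers. Add one to each, shift the threshold accordingly, and apply Lemma 1. In the resulting Min-Age instance, every sender has one or three messages. The number of senders and all generation times are polynomially bounded in $m$ and $U$. ∎

## VI. Concluding Remarks

Unless P = NP, two is the largest bound on the queue length under which the Min-Age problem is solvable in polynomial time. The proofs suggest why the boundary lies there. A chain of two jobs has one free parameter once its total weight is fixed, and the chains with fractional choices nest. A chain of three jobs has two free parameters, which is enough to encode numerical matching.

Algorithm 1 uses a general linear programming solver. The noncrossing structure in Lemma 5 suggests that a faster combinatorial algorithm may exist. We leave this open.

## References

[1] Q. He, D. Yuan, and A. Ephremides, "Optimal link scheduling for age minimization in wireless systems," *IEEE Trans. Inf. Theory*, vol. 64, no. 7, 2018.

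[2] T.-W. Kuo, "Minimum age TDMA scheduling," arXiv:1905.10809, 2019. Preliminary version in *IEEE INFOCOM*, 2019.

[3] T.-W. Kuo, "Minimum age of information TDMA scheduling: Approximation algorithms and hardness results," *IEEE Trans. Inf. Theory*, vol. 66, no. 12, 2020.

[4] J. B. Sidney, "Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs," *Operations Research*, vol. 23, no. 2, 1975.

[5] E. L. Lawler, "Sequencing jobs to minimize total weighted completion time subject to precedence constraints," *Annals of Discrete Mathematics*, vol. 2, 1978.

[6] J. K. Lenstra and A. H. G. Rinnooy Kan, "Complexity results for scheduling chains on a single machine," *European J. Operational Research*, vol. 4, 1980.

[7] J. Y.-T. Leung and G. H. Young, "Minimizing total tardiness on a single machine with precedence constraints," *ORSA J. Computing*, vol. 2, no. 4, 1990.

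[8] W. G. Madow, "On the theory of systematic sampling, II," *Annals of Mathematical Statistics*, vol. 20, 1949.

[9] M. R. Garey and D. S. Johnson, *Computers and Intractability*. W. H. Freeman, 1979.

## Appendix

### Proof of Lemma 4

Suppose that an inversion exists. Among the first members of inversions, choose $p$ with the smallest $a_p$. Among the inversions $(p,q)$ for this $p$, choose one with the largest $\ell_q$. On $[\tau_p,\tau_q]$, we have $\ell_q(t)>\ell_p(t)$, and equivalently $\eta_q(t)>\eta_p(t)$.

Move a small mass $\delta>0$ of the chain of $p$ from $\tau_p$ to $\tau_q$. Move the same mass of the chain of $q$ from $\tau_q$ to $\tau_p$. This exchange strictly decreases $\Phi$. We will show that it does not increase $\Psi$, which contradicts the choice of $\nu$.

**The change in $\Psi$.** The exchange preserves every $I(t)$ and the sum $\sum_{j,t}\nu_{jt}\binom t2$. For $t<\theta_j$, define

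$$
D_j(t)=\{k:\gamma_k(t)>\eta_j(t)\}=\{k:\ b_k>\eta_j(t),\ \pi_k>\ell_j(t)\}.
$$

The conditions on the right say that $t>a_j-b_k$ and $t>2a_j-\pi_k$. Hence $u_{jk}(t)$ is the length of the set $\{s\in[t,\theta_j):k\in D_j(s)\}$.

Let $J_p=[\gamma_p(\tau_q),\gamma_p(\tau_p))$ and $J_q=[\gamma_q(\tau_q),\gamma_q(\tau_p))$. The exchange lowers $K$ by $\delta$ on $J_p\setminus J_q$ and raises it by $\delta$ on $J_q\setminus J_p$. If $J_q$ is nonempty, then $q$ is merged at $\tau_q$, so

$$
\gamma_q(\tau_q)=\eta_q(\tau_q)>\eta_p(\tau_q)\ge\gamma_p(\tau_q).
$$

Every point of $J_q\setminus J_p$ is therefore at least $\gamma_p$. Define

$$
\kappa(y)=\begin{cases}\lceil K(y)\rceil-1,&y<\gamma_p,\\ \lfloor K(y)\rfloor,&y\ge\gamma_p.\end{cases}
$$

This is the left derivative of $f$ at $K(y)$ wherever $K$ is lowered, and the right derivative wherever $K$ is raised. We have $\lceil K\rceil-1\le\kappa\le K$. Moreover, $\kappa$ is nonincreasing, because $K$ is nonincreasing and drops strictly at $\gamma_p$.

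For small $\delta$, the last term of $\Psi$ changes by $2\delta\big(\int_{J_q}\kappa-\int_{J_p}\kappa\big)$. The function $\gamma_j(t)$ has slope $0$ while $j$ is split and slope $-1/2$ afterwards. The total change in $\Psi$ is thus

$$
\delta\int_{\tau_p}^{\tau_q}\big(n_q(t)-n_p(t)\big)\,dt,\qquad
n_j(t)=\begin{cases}|D_j(t)|,&t<\theta_j,\\ \kappa(\gamma_j(t)),&t\ge\theta_j.\end{cases}
\tag{7}
$$

It remains to show that this integral is nonpositive. Below, $t$ ranges over $(\tau_p,\tau_q)$, and we ignore the points $\theta_p$ and $\theta_q$.

If both chains are split at $t$, then $D_q(t)\subseteq D_p(t)$. If both are merged, then $\gamma_q(t)>\gamma_p(t)$. In either case $n_q(t)\le n_p(t)$. Two kinds of mixed times remain, and at most one kind occurs.

**Case 1: There is no time at which $p$ is merged and $q$ is split.**

Consider a time $t$ at which $p$ is split and $q$ is merged. We claim that every atom $r$ with $\gamma_r>\gamma_q(t)$ belongs to a chain in $D_p(t)$. Each chain has mass one, so the claim gives

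$$
n_q(t)\le K(\gamma_q(t))\le|D_p(t)|=n_p(t),
$$

which settles this case.

First, $b_r\ge\gamma_r>\gamma_q(t)=\eta_q(t)>\eta_p(t)$. If the claim fails for $r$, then $\pi_r\le\ell_p(t)<\ell_q(t)=\pi_q$. Consequently,

$$
a_r=\pi_r-b_r<\ell_p(t)-\eta_p(t)=a_p .
$$

Also, $\pi_r-\tau_r\ge2\gamma_r>\pi_q-t$, so $\tau_r<t$.

- If $\tau_r<\tau_p$, then $(r,p)$ is an inversion by (3), since $a_p>a_r$ and $\ell_p>\ell_p(t)\ge\pi_r$.
- If $\tau_r\ge\tau_p$, then $(r,q)$ is an inversion. Indeed, for $s\in[\tau_r,\tau_q]$, we have $2a_r-s<\ell_p(s)<\ell_q(s)$ and $\pi_r<\pi_q\le\ell_q(s)$.

Both alternatives contradict the minimality of $a_p$.

**Case 2: At some time, $p$ is merged and $q$ is split.**

Let $\mathcal R$ be the set of chains $k$ that have $\pi_k>\ell_q$ and have an atom at a time later than $\tau_p$. We bound the contributions of these chains to (7) after integration, and the remaining contributions pointwise.

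Let $k\in\mathcal R$, and let $r$ be such an atom. Then

$$
\ell_r\ge\pi_k>\ell_q>\ell_p(\tau_q)\ge\pi_p .
$$

By the maximality of $\ell_q$, the pair $(p,r)$ is not an inversion. Hence (3) gives $\ell_r\le\ell_p$ and $a_k\le a_p$. It follows that $\theta_p-\tau_p\ge\pi_k-\pi_p>0$ and $b_k-b_p\ge\pi_k-\pi_p$. Therefore $u_{pk}(\tau_p)=\pi_k-\pi_p$. Since $p$ is merged at $\tau_q$, we also have $u_{pk}(\tau_q)=0$. Thus chain $k$ contributes exactly $\pi_k-\pi_p$ to $\int n_p$ through the sets $D_p(t)$.

Chain $k$ belongs to $D_q(t)$ only while $q$ is split and $\ell_q\le\ell_q(t)<\pi_k$. During that time, $\ell_q(t)$ decreases at unit speed. So $k$ contributes at most $\pi_k-\ell_q<\pi_k-\pi_p$ to $\int n_q$ through the sets $D_q(t)$.

We may therefore delete $\mathcal R$ from all the sets $D_p(t)$ and $D_q(t)$, since this can only increase (7). The pointwise bounds at times when both chains are split, or both are merged, remain valid.

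Finally, let $p$ be merged and $q$ split at $t$, and let $k\in D_q(t)\setminus\mathcal R$. Since $\pi_k>\ell_q(t)\ge\ell_q$, every atom $r$ of $k$ has $\tau_r\le\tau_p<t$. Hence

$$
\gamma_r\ge\gamma_k(t)>\eta_q(t)>\eta_p(t)=\gamma_p(t).
$$

So $K(\gamma_p(t))$ counts the whole mass of each such chain. It also counts the atom $p$, because $t>\max\{\tau_p,\theta_p\}$ gives $\gamma_p>\gamma_p(t)$. The chain of $p$ is not in $D_q(t)$, since $\gamma_p(t)<\eta_q(t)$. Therefore $K(\gamma_p(t))>|D_q(t)\setminus\mathcal R|$, and

$$
n_p(t)\ge\lceil K(\gamma_p(t))\rceil-1\ge|D_q(t)\setminus\mathcal R| .
$$

Thus (7) is nonpositive in both cases, which completes the proof. ∎
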